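# The Structure of Binary Codes That Depend Only on Euclidean Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers random binary codes that are defined in all dimensions at once, rarely separate nearby points, and give every finite point set a joint law that depends only on its pairwise Euclidean distances. The Raginsky–Lazebnik code for the Gaussian kernel is an example. We prove that every such code is, in law, a random quantizer applied to the norm of the point and to Gaussian features of just two kinds: linear projections, and Gaussian-kernel random fields (pinned at the origin and mixed over bandwidths). This extends Schoenberg's theorem from covariances to entire laws. We deduce a gap theorem. Either the code is a quantization of random projections, and on each sphere in $\mathbb R^D$ it can be stored to any fixed accuracy in $O(D)$ bits, or on spheres of some radius accuracy $\epsilon$ requires $D^{(1-o(1))\log(1/\epsilon)/\log\log(1/\epsilon)}$ bits for large $D$. The exponent is optimal within a factor of two.

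## 1 Introduction

Many data-independent hashing schemes for Euclidean data share one design: project on Gaussian random directions, add a random offset, and quantize. This describes the locality-sensitive hash functions of [2, 4]. It also describes the codes of Raginsky and Lazebnik [16], who threshold the random Fourier features of Rahimi and Recht [17]. For the Gaussian kernel, the joint law of their bits on any finite set is determined by the pairwise distances, whatever the dimension. It is natural to ask which other codes have this property, and whether the common design is forced.

For pairs of points, the basic constraint is Schoenberg's theorem [18]: a continuous radial covariance valid in every dimension is a mixture of Gaussian kernels. The further constraints on covariances of binary fields are still being studied [6]. A covariance, however, does not say how the bits are produced. Descriptions of entire laws belong to the theory of exchangeability [1]. Freedman [7] described rotation-invariant sequences, and Kallenberg [9], in the work closest to ours, represented rotation-invariant multilinear functionals by multiple Wiener integrals. These theorems concern symmetries that fix an origin. Translations are a different matter. For the isometries of the infinite discrete cube, Austin [3] found an obstruction to a representation of the usual kind.

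In this paper, we determine the features from which such codes are built, assuming only continuity in probability and the stated invariance in all dimensions. With rotation invariance alone, the features are Gaussian homogeneous polynomials of arbitrary degrees (Theorem 2.4). This first step is a nonlinear counterpart of Kallenberg's theorem, and we prove it directly. Our main result (Theorem 2.7) is that translation invariance locks the degrees together: they can occur only as linear projections or in the combinations that make up a Gaussian-kernel field. Hence a code that uses any nonlinear feature uses every degree. It follows that quantized random projections are the only such codes whose storage cost is polynomial in the dimension, with an exponent independent of the accuracy (Theorem 2.10). When finitely many of these features are used, the random offset is forced as well (Theorem 2.11).

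The proofs borrow the ergodic method of Olshanski and Vershik [14], the decomposition of Gaussian polynomials into asymptotically normal pieces due to De and Servedio [5], and the idea of Gaussian joinings [12]. The new step is to show that the features of a code are intrinsic, and then to compare them with the features seen from an origin that recedes to infinity.

## 2 Binary codes that depend only on distances

Let $\mathbb R^\infty=\bigcup_D\mathbb R^D$ be the space of finitely supported sequences, with unit sphere $\mathbb S$. A *field* is a random function $F:\mathbb R^\infty\to[-1,1]$ satisfying (C1) below, and a *code* is a field with values $\pm1$. A field is *isotropic* if it satisfies (C2), and *Euclidean* if it satisfies the stronger condition (C3).

(C1) $F(y)\to F(x)$ in probability as $y\to x$.

(C2) The law of $(F(x_1),\dots,F(x_l))$ depends only on the inner products $x_a\cdot x_b$.

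(C3) The law of $(F(x_1),\dots,F(x_l))$ depends only on the distances $\|x_a-x_b\|$.

A code describes one bit, and longer strings are obtained from independent copies.

**Gaussian features.** The *polynomial features* $J(x)=(J_{k,j}(x))_{k,j\ge1}$ are
$$J_{k,j}(x)=\sum_{i_1,\dots,i_k}g^{k,j}_{i_1\dots i_k}x_{i_1}\cdots x_{i_k},$$
with independent standard normal coefficients. Thus $J_{k,j}$ has covariance $(x\cdot y)^k$. The features of degree one are the *random projections* $\Omega(x)=(\omega_j\cdot x)_{j\ge1}$.

Let $K_\gamma(x)=e^{-\gamma\|x\|^2/2}$, and let $G_\gamma$ be a centered Gaussian field with covariance $K_\gamma(x-y)$. The pinned field $(G_\gamma(x)-K_\gamma(x)G_\gamma(0))/\sqrt\gamma$ has covariance
$$\kappa_\gamma(x,y)=K_\gamma(x)K_\gamma(y)\,\frac{e^{\gamma x\cdot y}-1}{\gamma},$$
and we put $\kappa_0(x,y)=x\cdot y$. For a probability measure $\mu$ on $[0,\infty)$, the *kernel features* $W^\mu(x)=(W_{j,t}(x))_{j\ge1,\,t\in\mathbb Q_{\ge0}}$ are centered and jointly Gaussian, with
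$$\mathbb E\,W_{j,t}(x)W_{j',t'}(y)=1_{\{j=j'\}}\int_{[0,\min(t,t')]}\kappa_\gamma(x,y)\,d\mu(\gamma).$$
An atom of $\mu$ at zero contributes random projections. The closed linear span of the coordinates of $W^\mu(x)$ consists of stochastic integrals $W(x;a)$, where $a:[0,\infty)\to\ell_2$ and $\int\|a\|^2\kappa_\gamma(x,x)\,d\mu<\infty$. They satisfy
$$\mathbb E\,W(x;a)W(y;a')=\int a(\gamma)\cdot a'(\gamma)\,\kappa_\gamma(x,y)\,d\mu(\gamma).\tag{1}$$

We call $F$ a *quantization* of a feature map $W$ if it has the same finite-dimensional laws as
$$x\mapsto Q(U,\|x\|,W(x)),$$
where $Q$ is Borel and the seed $U\sim\mathrm{Unif}[0,1]$ is independent of $W$. In a quantization of $W^{\mu_U}$, the seed also selects the measure, and the features have the corresponding law given $U$. If $W$ includes infinitely many independent projections, the argument $\|x\|$ is redundant by the law of large numbers.

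We use two groups of known facts. Write $I_q(T)$ for the multiple Wiener integral of a symmetric tensor $T$ of order $q$.

(G1) [8] A square-integrable function of a Gaussian Hilbert space has an expansion $f=\sum_qI_q(T_q)$, with weights $w_q(f)=q!\|T_q\|^2$ summing to $\mathbb Ef^2$. Conditioning on a closed subspace with projection $P$ replaces $T_q$ by $P^{\otimes q}T_q$. For $\rho$-correlated standard inputs, $\mathbb Ef(z)f(z')=\sum_q\rho^qw_q(f)$. On polynomials of bounded degree, the $L^p$ norms with $2\le p<\infty$ are equivalent, with dimension-free constants.

(G2) If the variance of $I_k(T_n)$ converges and the contractions $T_n\otimes_jT_n$, $0<j<k$, tend to zero in norm, then $I_k(T_n)$ is asymptotically normal [13]. A vector of multiple integrals of fixed orders, with convergent covariances and asymptotically normal coordinates, is asymptotically jointly normal [15].

We write $w_{>d}=\sum_{q>d}w_q$.

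**From codes to functions on Gaussian space.** Let $\mathbb S_0$ be the dense set of rational points of $\mathbb S$. Let $X=(X_i)$ be a countable, jointly isotropic family of real random functions on $\mathbb S$, continuous in probability and with all moments finite. Choose embeddings $\sigma_1,\sigma_2,\dots$ of $\mathbb R^\infty$ that relabel the coordinates by pairwise disjoint sets of indices. The arrays
$$X^{(m)}=(X_i(\sigma_ms))_{i,\ s\in\mathbb S_0}$$
are exchangeable. By de Finetti's theorem, they are conditionally i.i.d. with a random law $\nu$, the *directing measure*. The distribution of $\nu$ is determined by the law of $X$, and $\mathbb E\nu$ is the law of $X$ on $\mathbb S_0$.

Let $Z_n$ be an $n\times\infty$ matrix of independent standard normals.

**Lemma 2.1** *For almost every value of $\nu$, there are deterministic functions $f_{i,n}$ on $\mathbb R^n$ such that, along a subsequence, $(f_{i,n}(Z_ns))_{i,\,s\in\mathbb S_0}$ converges to $\nu$ in law and in all second moments.*

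**Proof:** Take a measurable version of $X$ on each finite-dimensional sphere, independent of $Z_n$, and put $f_{i,n}(z)=X_i(z/\|z\|)$. Let $\psi$ be a continuous function of polynomial growth of finitely many coordinates, involving the points $s_1,\dots,s_l$. Put
$$A_n=\mathbb E_Z\,\psi\big((f_{i,n}(Z_ns))_{i,s}\big),\qquad b=\mathbb E\,\psi(X^{(1)})\psi(X^{(2)})=\mathbb E\,\nu(\psi)^2.$$
The expectation of such a test function at a list of unit vectors is a bounded continuous function of their Gram matrix. To see this, represent the vectors by the columns of the square root of that matrix, and use uniform integrability.

The Gram matrix of the normalized vectors $Z_ns_a$ converges in probability to that of the $s_a$. Vectors formed from an independent copy of $Z_n$ are asymptotically orthogonal to them. Hence $\mathbb EA_n^2\to b$.

Next, $\nu(\psi)$ is the $L^2$ limit of the averages of the $\psi(X^{(m)})$. For fixed $n$ and all large $m$, the range of $\sigma_m$ is orthogonal to $\mathbb R^n$. Hence $\mathbb EA_n\nu(\psi)\to b$ as well, and so $A_n\to\nu(\psi)$ in $L^2$.

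Along a subsequence, convergence holds almost surely for a countable convergence-determining family of $\psi$ and for all products of two coordinates. Now fix the realization of $X$. $\blacksquare$

The directing measure of an isotropic field $F$ is that of the family $X_r(s)=F(rs)$, $r\in\mathbb Q_{\ge0}$. For an isotropic Gaussian feature map $W$, call a law *$W$-elementary* if it is the law of $(Q_r(W(rs)))_{r\in\mathbb Q_{\ge0},\,s\in\mathbb S_0}$ for deterministic Borel functions $Q_r$ with values in $[-1,1]$. The next lemma collects the measurability arguments.

**Lemma 2.2** *The $W$-elementary laws form an analytic set. For $W=J$ or $W=\Omega$, if the directing measure of $F$ is almost surely $W$-elementary, then $F$ is a quantization of $W$. If it is almost surely $W^\mu$-elementary for some $\mu$, which may vary, then $F$ is a quantization of some $W^{\mu_U}$.*

**Proof:** Under the law of $W(re_1)$, each $Q_r$ is the limit of a sequence of rational polynomials clipped to $[-1,1]$, whose $n$th consecutive difference has $L^1$ norm at most $2^{-n}$. Such families of sequences, together with $\mu$ when it varies, form a Borel subset of a Polish space. The resulting law is a Borel function of these data. Its range is therefore analytic, and the Jankov–von Neumann theorem [10, Theorem 18.1] provides a universally measurable right inverse.

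Generate the directing measure from $U$, apply this inverse, and modify on a null set to obtain a Borel map. We get a random function $\hat F(rs)=Q(U,r,W(rs))$ with the law of $F$ for rational $r$ and $s\in\mathbb S_0$. Both are continuous in probability in $s$, so their laws agree for all $s\in\mathbb S$. Extend $\hat F$ to all radii by $L^2$ continuity.

The projection onto the closed span of $W(re_1)$ is strongly continuous in $r>0$. For $J$ and $\Omega$, it is constant. For $W^\mu$ and $x=re_1$, it sends $W(y;a)$ to $W(x;a\,\kappa_\gamma(x,y)/\kappa_\gamma(x,x))$, and dominated convergence applies. By (G1), the operators $\mathbb E[\,\cdot\mid U,W(re_1)]$ are strongly continuous too. So $\hat F(re_1)$ is a function of $(U,W(re_1))$ for every $r$, and by isotropy the same function works in every direction.

Finally, fix a countable dense list of bounded continuous functions of $U$ and finitely many features. For each $r$ and $n$, choose the first one within $2^{-n}$ of $\hat F(re_1)$ in $L^1$. The choice is Borel in $r$, and the limit superior defines a jointly Borel $Q$. $\blacksquare$

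**From Gaussian space to polynomial features.** The following compactness statement is a limiting form of the decomposition in [5].

**Lemma 2.3** *Suppose that, for each $i$, the functions $f_{i,n}$ on $\mathbb R^n$ have bounded Gaussian $L^2$ norms and $\lim_d\limsup_nw_{>d}(f_{i,n})=0$. Then, along a subsequence, $(f_{i,n}(Z_ns))_{i,\,s\in\mathbb S_0}$ converges in law to $(\Phi_i(J(s)))_{i,\,s\in\mathbb S_0}$ for some Borel functions $\Phi_i$.*

**Proof:** Fix a free ultrafilter on the indices $n$. Consider $L^2$-bounded sequences $(p_n)$, where $p_n$ is a polynomial on $\mathbb R^n$ of degree at most $k$. With the limiting inner product, and modulo null sequences, they form a Hilbert space
$$\mathcal P_k=C_0\oplus\dots\oplus C_k,$$
where $C_j$ consists of sequences of integrals of order $j$. Multiplication $\mathcal P_j\times\mathcal P_k\to\mathcal P_{j+k}$ is continuous by (G1).

For $k\ge1$, call $p\in C_k$ *primitive* if it is orthogonal to all products $ab$ with $a\in C_j$, $b\in C_{k-j}$ and $0<j<k$. Every element of $C_k$ is a primitive element plus a limit of sums of top components of such products. The top component of $ab$ differs from $ab$ by an element of $\mathcal P_{k-1}$. By induction, polynomials in primitive elements, of total degree at most $k$ in the underlying variables, are dense in $\mathcal P_k$.

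The tail assumption now gives countably many primitive elements $p=(p^{k,j})$, with $p^{k,j}\in C_k$, and polynomials $q_{i,m}$ such that
$$\lim_n\|f_{i,n}-q_{i,m}(p_n)\|_2\le2^{-m}\tag{2}$$
along the ultrafilter. By Gram–Schmidt, we may take the $p^{k,j}$ orthonormal.

Let $(I_k(T_n))$ be primitive, and view $T_n$ as an $n^j\times n^{k-j}$ matrix. We have
$$\mathbb E\,I_k(T_n)I_j(a)I_{k-j}(b)=k!\,\langle T_n,a\otimes b\rangle .$$
Taking $a,b$ to be top singular vectors shows that $\|T_n\|_{\rm op}\to0$. The corresponding contraction has norm $\|T_nT_n^*\|_{\rm HS}\le\|T_n\|_{\rm op}\|T_n\|_{\rm HS}$, which also tends to zero.

Pass to a subsequence along which these countably many limits are ordinary limits. Each $p_n^{k,j}(Z_ns)$ is an integral of order $k$ in the entries of $Z_n$, and the covariances converge to those of the $J_{k,j}(s)$. By (G2), these variables converge jointly to the $J_{k,j}(s)$. By (G1), all moments converge. So (2) makes $q_{i,m}(J(s))$ Cauchy in $L^2$ as $m\to\infty$. Call its limit $\Phi_i(J(s))$. The approximation (2) then gives the asserted convergence. $\blacksquare$

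**Theorem 2.4** *A field is isotropic if and only if it is a quantization of $J$.*

**Proof:** Quantizations of $J$ are clearly isotropic. Conversely, apply Lemma 2.1 to $X_r(s)=F(rs)$. For $s,s'\in\mathbb S_0$ with $\rho=s\cdot s'\in(0,1)$, (G1) gives
$$2(1-\rho^d)\limsup_n w_{>d}(f_{r,n})\le\int(X_r(s)-X_r(s'))^2\,d\nu .$$
By (C1), the right side tends to zero almost surely along some sequence $s'\to s$. Thus Lemma 2.3 applies, and $\nu$ is the law of $(\Phi_r(J(s)))_{r,s}$.

For $r>0$, $J(s)$ is a rescaling of $J(rs)$. The function $\Phi_0$ is constant, because $\Phi_0(J(e_1))$ and $\Phi_0(J(e_2))$ are equal and independent. So $\nu$ is $J$-elementary, and Lemma 2.2 finishes the proof. $\blacksquare$

From now on, we realize an isotropic field as
$$F(rs)=\Phi_r(U,J(s)),\qquad r\ge0,\ s\in\mathbb S.\tag{3}$$
The fields $J\circ\sigma_m$ are i.i.d., so the directing measure is the conditional law given $U$.

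**The features of a code are intrinsic.** Let $\mathcal H=\bigoplus_{k\ge1}\mathcal H_k$, where $\mathcal H_k$ has orthonormal basis $(e_{k,j})_j$. For $v\in\mathcal H$, write $v_k$ for its component of degree $k$, and put $J(s;v)=\sum\langle v,e_{k,j}\rangle J_{k,j}(s)$. Then
$$\mathbb E\,J(s;v)J(s';v')=\sum_k\langle v_k,v'_k\rangle(s\cdot s')^k.\tag{4}$$

Expand a square-integrable function of $J(s)$ as $\Phi=\sum_qI_q(T_q)$, with $T_q\in\mathcal H^{\otimes q}$. A *slice* of $\Phi$ is a vector obtained by fixing all but one index of some $T_q$. Let $S(\Phi)$ be the closed span of the slices. By (G1), it is the smallest closed subspace with respect to which $\Phi$ is measurable. This remains true inside any larger Gaussian Hilbert space.

**Lemma 2.5** *Suppose that two countable families $(\Phi_r(J(s)))_{r,s}$ and $(\Phi'_r(J(s)))_{r,s}$ of bounded functions have the same law. Then there are degree-preserving isometric embeddings $\iota,\iota'$ of $\mathcal H$ into a common graded Hilbert space such that $\iota S(\Phi_r)=\iota'S(\Phi'_r)$ for all $r$.*

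**Proof:** Couple two copies $J,J'$ of the features so that
$$\Phi_r(J(s))=\Phi'_r(J'(s))=:X_r(s)\quad\text{on }\mathbb S_0,$$
and so that $J,J'$ are conditionally independent given $X$. By continuity in probability, the identity holds almost surely at each $s\in\mathbb S$. For the same reason, $X\circ g$ generates the same completed $\sigma$-field as $X$, for every orthogonal map $g$ of finitely many coordinates. Thus $J\circ g$ and $J'\circ g$ are conditionally independent given $X\circ g$, with the same conditional laws as before. The pair $(J,J')$ is therefore jointly isotropic.

Fix a typical value $\tilde\nu$ of its directing measure. Both marginals of $\tilde\nu$ equal the law of $J$, since the $J\circ\sigma_m$ are i.i.d. The identities $\Phi_r(J(e_1))=\Phi'_r(J'(e_1))$ hold $\tilde\nu$-almost surely.

We claim that $\tilde\nu$ is Gaussian. Let $f_n$ be the functions that Lemma 2.1 associates with a feature of degree $k$ in either copy. Then $\sum_q\rho^qw_q(f_n)\to\rho^k$ for a dense set of $\rho\in[-1,1]$ that includes $1$. These power series are uniformly bounded on the unit disc, so their coefficients converge. Hence $f_n$ differs from its component of order $k$ by $o(1)$ in $L^2$. That component is asymptotically normal, because the marginals of $\tilde\nu$ are Gaussian. By (G2), $\tilde\nu$ is jointly Gaussian. Features of different degrees are uncorrelated under it, being limits of integrals of different orders.

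Under $\tilde\nu$, the coordinates of $J(e_1)$ and $J'(e_1)$ thus span a graded Gaussian Hilbert space, with natural embeddings $\iota,\iota'$. Both $\iota S(\Phi_r)$ and $\iota'S(\Phi'_r)$ are the smallest subspace that determines the same random variable. $\blacksquare$

**From polynomial features to Gaussian kernels.** We now use translations.

**Lemma 2.6** *Let $F$ in (3) be Euclidean. For almost every $U$, the following holds. Given positive rationals $r_i$ and vectors $v^i\in S(\Phi_{r_i}(U,\cdot))$, $i\ge1$, there are finite signed measures $\mu_{il}$ on $[0,\infty)$ such that $(\mu_{il}(B))_{i,l}$ is positive semidefinite for every Borel set $B$, and*
$$\langle v^i_k,v^l_k\rangle=\frac{(r_ir_l)^k}{k!}\int\gamma^{k-1}\,d\mu_{il}(\gamma),\qquad k\ge1.\tag{5}$$

**Proof:** Let $\tau$ shift all coordinates by one place, and let $R$ be a positive integer. By (C3), $x\mapsto F(Re_1+\tau x)$ has the law of $F$. Write
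$$J(Re_1+\tau x)=J(Re_1)+V^R(x).$$
A covariance computation shows that $V^R$ is independent of $J(Re_1)$. Its coordinates $V^R_{m,j}$ are independent, with covariance $(R^2+x\cdot y)^m-R^{2m}$.

Absorbing $J(Re_1)$ into the seed, we see that $F$ is a quantization of $V^R$. The covariance of $V^R$ vanishes on orthogonal points, so the fields $V^R\circ\sigma_m$ are i.i.d. Hence the directing measure of this representation is $V^R$-elementary. Its distribution depends only on the law of $F$, and the elementary laws form an analytic set. Therefore, for almost every $U$, the conditional law in (3) is $V^R$-elementary for every $R$. Fix such a $U$.

Index the basis of each $\mathcal H_k$ by pairs $(m,j)$. By the binomial theorem, we can realize $V^R_{m,j}(rs)$ as $J(s;u_{m,j}(r))$, where
$$u_{m,j}(r)=\sum_{k=1}^m\binom mk^{1/2}R^{m-k}r^k\,e_{k,(m,j)}.$$
For fixed $r$, these vectors are orthogonal. By Lemma 2.5, the $v^i$ have, degree by degree, the same inner products as certain vectors $\sum_{m,j}c^i_{m,j}u_{m,j}(r_i)$. Define
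$$\mu^R_{il}=\sum_{m\ge1}mR^{2m-2}\Big(\sum_jc^i_{m,j}c^l_{m,j}\Big)\,\delta_{m/R^2}.$$
This matrix of measures is positive semidefinite, and direct substitution gives
$$\frac{k!\,\langle v^i_k,v^l_k\rangle}{(r_ir_l)^k}=\int\prod_{a=1}^{k-1}\Big(\gamma-\frac a{R^2}\Big)\,d\mu^R_{il}(\gamma).\tag{6}$$

The essential point is that the left side of (6) does not depend on $R$. The integrand is nonnegative on the support of the measure, so the case $i=l$ shows that all moments of $\mu^R_{ii}$ are finite. Also $|\mu^R_{il}|\le(\mu^R_{ii}+\mu^R_{ll})/2$.

The integrand is monic of degree $k-1$, and its other coefficients tend to zero as $R\to\infty$. By induction on $k$, the moment $\int\gamma^{k-1}d\mu^R_{il}$ converges to the left side of (6). In particular, each absolute moment is bounded in $R$. A diagonal subsequence of the $\mu^R_{il}$ therefore converges weakly, together with all moments. Its limit satisfies (5). $\blacksquare$

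**Theorem 2.7** *Every Euclidean field, and in particular every Euclidean code, is a quantization of kernel features $W^{\mu_U}$.*

**Proof:** Fix $U$ as in Lemma 2.6. Choose the pairs $(r_i,v^i)$ so that, for each positive rational $r$, the $v^i$ with $r_i=r$ span a dense subspace of $S(\Phi_r(U,\cdot))$.

Let $\mu$ be a probability measure dominating all the $\mu_{ii}$. The matrix of densities $d\mu_{il}/d\mu$ is positive semidefinite almost everywhere. Its Cholesky factorization gives measurable functions $b_i:[0,\infty)\to\ell_2$ with $d\mu_{il}=b_i\cdot b_l\,d\mu$. Put $a_i(\gamma)=e^{\gamma r_i^2/2}b_i(\gamma)$. By (5),
$$\int a_i\cdot a_l\;\kappa_\gamma(r_is,r_ls')\,d\mu=\int\frac{e^{\gamma r_ir_l\,s\cdot s'}-1}{\gamma}\,d\mu_{il}=\sum_k\langle v^i_k,v^l_k\rangle(s\cdot s')^k .$$
For $i=l$ and $s=s'$, this follows from monotone convergence and shows that $W(r_is;a_i)$ is defined. The general case is then justified by Cauchy–Schwarz.

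Comparing (1) and (4), the Gaussian families $(J(s;v^i))_{i,s}$ and $(W(r_is;a_i))_{i,s}$ have the same law. Now $\Phi_r(U,J(s))$ is a function of the $J(s;v^i)$ with $r_i=r$, and each corresponding $W(rs;a_i)$ is a function of $W^\mu(rs)$. Neither function depends on $s$. So the directing measure is $W^\mu$-elementary, and Lemma 2.2 applies. $\blacksquare$

**Analysis of code size.** We measure the cost of storing one sampled encoder, allowing any method of compression.

**Definition 2.8** *The size $L_D(r,\epsilon)$ of a code $F$ is the least value of $\log_2|\mathcal C|$ over finite sets $\mathcal C$ of measurable $\pm1$-valued functions on the unit sphere of $\mathbb R^D$ such that*
$$\mathbb E\,\min_{f\in\mathcal C}\ \mathbb P_s\{F(rs)\ne f(s)\}\le\epsilon .$$
*Here $s$ is uniform on that sphere, and $F$ is taken in a measurable version.*

For a code written as in (3), let $J_{<k}$ denote the features of degree less than $k$, and put
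$$\eta_k(r)=\mathbb E\,\mathrm{Var}\big(\Phi_r(U,J(s))\mid U,J_{<k}(s)\big).$$

**Lemma 2.9** *Fix an isotropic code, $r>0$, $k\ge1$ and $\epsilon>0$. As $D\to\infty$, we have $L_D(r,\epsilon)=O(D^{k-1})$ if $\epsilon>\eta_k(r)$, and $L_D(r,\epsilon)\ge cD^k$ for some $c>0$ if $\epsilon<\eta_k(r)/4$.*

**Proof:** Write $\Phi=\Phi_r$ and $\eta=\eta_k(r)$, and regard $F$ as a function of $s$. Norms refer to the uniform measure on the sphere. Call $\phi$ *simple* if it is bounded, is a step function of $U$, and is a Lipschitz function of finitely many features. Simple functions are dense in $L^1$. Let $\delta>0$ be small.

*Upper bound.* Since $\Phi=\pm1$, its conditional mean $\bar\Phi$ given $(U,J_{<k})$ satisfies $\mathbb E|\Phi-\bar\Phi|=\mathbb E(1-\bar\Phi^2)=\eta$. Choose a simple $\phi$ of $(U,J_{<k})$ with $\mathbb E|\Phi-\phi|<\epsilon$.

On the sphere, each feature used by $\phi$ lies in a space of functions of dimension at most $D^{k-1}$, and its expected squared $L^2$ norm is $1$. In this space, the ball of radius $1/\delta$ has a $\delta$-net containing zero, with at most $(3/\delta^2)^{D^{k-1}}$ elements. Rounding the feature to the net has expected error at most $2\delta$. Let $\mathcal C$ consist of the signs of $\phi$ evaluated at rounded features, for each step in $U$. Since $\mathbb P_s\{F\ne\operatorname{sgn}f\}\le\|F-f\|_1$, this set suffices when $\delta$ is small.

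*Lower bound.* Choose a simple $\phi$ with $\mathbb E|\Phi-\phi|\le\delta$. Obtain $J^\circ$ from $J$ by keeping only the terms with distinct indices. For a feature of degree $m$,
$$\mathbb E\|J_{m,j}-J^\circ_{m,j}\|_2^2\le\binom m2\,\mathbb E_s\sum_is_i^4\le\binom m2\frac3D .$$
Thus $\tilde F(s)=\phi(U,J^\circ(s))$ satisfies $\mathbb E\|F-\tilde F\|_1\le2\delta$ for large $D$.

Distinct multilinear monomials of degree $m$ are orthogonal on the sphere and have squared norm at most $D^{-m}$. So the linear map from coefficients to $J^\circ_{m,j}\in L^2$ has norm at most $(m!/D^m)^{1/2}$. Let $\mathcal B$ be generated by $U$ and the coefficients of degree less than $k$. Given $\mathcal B$, each $\|\tilde F-f\|_1$ is a $CD^{-k/2}$-Lipschitz function of the remaining coefficients, with $C$ depending only on $\phi$. A $\Lambda$-Lipschitz function of standard normals is subgaussian with variance proxy $\Lambda^2$ [11], so
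$$\mathbb E\Big[\min_{f\in\mathcal C}\|\tilde F-f\|_1\Bigm|\mathcal B\Big]\ge\min_{f\in\mathcal C}\mathbb E\big[\|\tilde F-f\|_1\mid\mathcal B\big]-CD^{-k/2}\sqrt{2\ln|\mathcal C|}.$$

Let primes denote independent resampling of the remaining coefficients. By the triangle inequality, the minimum on the right is at least $\frac12\mathbb E[\|\tilde F-\tilde F'\|_1\mid\mathcal B]$. Moreover, $\mathbb E\|F-F'\|_1=\eta$. For a set $\mathcal C$ as in Definition 2.8, taking expectations gives
$$2\epsilon+2\delta\ge\frac\eta2-2\delta-CD^{-k/2}\sqrt{2\ln|\mathcal C|}.$$
Choosing $4\delta<\eta/2-2\epsilon$ proves the claim. $\blacksquare$

**Theorem 2.10** *For every Euclidean code $F$, exactly one of the following holds.*

*(a) $F$ is a quantization of the random projections $\Omega$, and $L_D(r,\epsilon)=O(D)$ for all fixed $r,\epsilon>0$.*

*(b) $F$ is not a quantization of $\Omega$, and for some $r>0$,*
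$$\liminf_{D\to\infty}\frac{\log L_D(r,\epsilon)}{\log D}\ge(1-o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\qquad\text{as }\epsilon\to0 .$$

*In particular, if there is a $k$ such that $L_D(r,\epsilon)=O(D^k)$ for all fixed $r,\epsilon>0$, then (a) holds.*

**Proof:** A quantization of $\Omega$ has a representation (3) with $\eta_2(r)=0$ for all $r$, so Lemma 2.9 gives (a).

Suppose that $F$ is not such a quantization. By Lemma 2.2, there is a rational $r>0$ for which $S(\Phi_r(U,\cdot))\not\subseteq\mathcal H_1$ with positive probability. There are countably many slices, so some fixed slice $v=v(U)$ lies outside $\mathcal H_1$ with positive probability.

Apply Lemma 2.6 to $v$. Whenever $v\notin\mathcal H_1$, the positive measure in (5) gives positive mass to $(0,\infty)$. Consequently, there are constants $c,p>0$ such that, with probability at least $p$,
$$\|v_k\|^2\ge c^k/k!\qquad\text{for all }k\ge1.$$
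By (G1), conditioning on $J_{<k}$ deletes all the tensor entries that make up $v_k$. Hence $\eta_k(r)\ge pc^k/k!$.

By Lemma 2.9, the limit inferior in (b) is at least the largest $k$ with $pc^k/k!>4\epsilon$. Stirling's formula gives the stated bound. $\blacksquare$

**The random offset.** For finitely many features, we can also describe the quantizers. Let $\Omega_m(x)=(\omega_1\cdot x,\dots,\omega_m\cdot x)$ and $G=(G_{\gamma_1},\dots,G_{\gamma_p})$, with all components independent and all $\gamma_j>0$. Let $G^\circ$ consist of the pinned fields $G_{\gamma_j}(x)-K_{\gamma_j}(x)G_{\gamma_j}(0)$.

A *dithered quantizer* is a random function $Y:\mathbb R^m\times\mathbb R^p\to\{\pm1\}$, regarded as an element of $L^1_{\rm loc}$, whose law is invariant under translations of its first argument.

**Theorem 2.11** *Let the code $F$ be a quantization of $(\Omega_m,G^\circ)$. Then $F$ is Euclidean if and only if, on $x\ne0$, it has the law of $Y(\Omega_m(x),G(x))$ for a dithered quantizer $Y$ independent of $(\Omega_m,G)$.*

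**Proof:** Suppose that $F$ has this form. Translating $x$ by $b$ translates the first argument of $Y$ by $\Omega_m(b)$ and replaces $G$ by $G(\cdot+b)$. Neither operation changes the law. Isotropy is clear, and (C1) takes care of the origin.

Conversely, let $F(x)=Q(U,\|x\|,\Omega_m(x),G^\circ(x))$ be Euclidean, where we may take $Q=\pm1$. Put $z=\Omega_m(e_1)$ and, for positive integers $R$,
$$Y_R(w,g)=Q(U,R,Rz+w,g).$$
Given linearly independent $x_1,\dots,x_l$, consider the points
$$x_a^R=(R^2-\|x_a\|^2)^{1/2}e_1+\tau x_a .$$
They have norm $R$, and their distances converge to those of the $x_a$. Moreover,
$$F(x_a^R)=Y_R\big(\Omega_m(\tau x_a)-\theta_az,\ G^\circ(x_a^R)\big),\qquad\theta_a=R-(R^2-\|x_a\|^2)^{1/2}\to0 .$$
Given $(U,z)$, the list of arguments is Gaussian. It converges in total variation to the nondegenerate Gaussian vector $(\Omega_m(x_a),G(x_a))_a$. Therefore, with features independent of $Y_R$,
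$$\big(Y_R(\Omega_m(x_a),G(x_a))\big)_a\to(F(x_a))_a\quad\text{in law}.\tag{7}$$

Apply (7) to two nearby unit vectors $x,y$. Their feature vectors are standard Gaussian, with coordinatewise correlations in $(0,\rho]$ for some $\rho<1$. The Hermite expansion gives
$$(1-\rho^d)\limsup_R\mathbb E\,w_{>d}(Y_R)\le2\,\mathbb P\{F(x)\ne F(y)\}.$$
Let $d\to\infty$ and then $y\to x$. Polynomials of bounded degree on $\mathbb R^{m+p}$ form a finite-dimensional space, so the $Y_R$ are tight in Gaussian $L^2$. On $\pm1$-valued functions, this topology agrees with that of $L^1_{\rm loc}$.

Let $Y$ be a subsequential limit in law. It is dithered, because for each $a\in\mathbb R^m$ the total variation distance between $Rz+a$ and $Rz$ tends to zero. The feature vector at any $x\ne0$ has a density, so (7) passes to the limit. This identifies the two laws on linearly independent lists. Such lists are dense, and both fields are continuous in probability away from the origin. $\blacksquare$

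## 3 Examples and Discussion

The Gaussian-kernel code of [16] is the case $m=1$, $p=0$ of Theorem 2.11, with
$$Y(w)=\operatorname{sgn}(\cos(\sqrt\gamma\,w+b)+t),$$
where $b\sim\mathrm{Unif}[0,2\pi]$ and $t\sim\mathrm{Unif}[-1,1]$. Theorem 2.10 accounts for its use of random projections, and Theorem 2.11 for its random phase.

The code $\operatorname{sgn}G_\gamma(x)$ shows that case (b) occurs and that its exponent has the right order. On the sphere of radius $r$, the share of the variance of $G_\gamma$ in degrees at least $k$ is
$$t_k=\sum_{j\ge k}e^{-\lambda}\frac{\lambda^j}{j!}\le\frac{\lambda^k}{k!},\qquad\lambda=\gamma r^2 .$$
Hence $\eta_k(r)=\frac2\pi\arccos(1-t_k)$, which is positive and $O(\sqrt{t_k})$. By Lemma 2.9, this code is in case (b), with exponent at most $(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ at every fixed radius.

Translation invariance is essential for the gap. The isotropic code $\operatorname{sgn}(1+J_{k,1}(x))$ has $\eta_k(r)>0=\eta_{k+1}(r)$, so its size is $\Theta(D^k)$ for all small $\epsilon$. Every positive integer exponent thus occurs among isotropic codes.

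Three limits of the results should be noted. First, they require exact Euclidean invariance in all dimensions, so they do not cover the $\ell_1$ Laplacian-kernel codes of [16]. Second, the size bound concerns storing the sampled encoder. It does not prevent a small projection code from approximately imitating its law on a fixed finite data set. Third, with infinitely many features, we determine the features but do not classify the quantizers that make the result translation invariant. That classification remains open.
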